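\documentclass{amsproc}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sO}{\mathscr{O}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\BUC}{\mathrm{BUC}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dz}[1]{\langle #1\rangle}

\begin{document}
\title[Infinite Products of Moreau Conjugacies]{Infinite products of Moreau conjugacies and failure of backward uniqueness for smooth time-dependent Hamilton-Jacobi equations}
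\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study periodic viscosity solutions of $\partial_tu+H(t,Du)=0$. If $H$ is smooth and convex in the momentum, the solution operator is a Moreau conjugacy up to sign, and a constant final value determines the initial condition. We show that this fails for $C^\infty$ Hamiltonians which are convex or concave at each time. In every dimension $d\geq2$, one such Hamiltonian makes all the initial conditions in a nonempty open set constant in finite time, and the union of the open sets obtained in this way is dense. In dimension one, on the contrary, for any $C^2$ Hamiltonian $H(t,x,p)$, a periodic Lipschitz viscosity solution cannot merge with a different $C^2$ solution. We also obtain a planar counter-example with a smooth autonomous Hamiltonian $H(u,p)$. The case of smooth Hamiltonians depending on $p$ alone is not settled here.
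\end{abstract}
\maketitle

\section{Introduction}
By the \emph{final value map} of a Hamiltonian $H$ we mean the operator $S^H:f\mapsto u(T,\cdot)$, where $T>0$ is fixed, $f$ is a continuous function on the torus $\T^d=\R^d/\Z^d$, and $u$ is the viscosity solution of
\begin{equation}\label{hj}
\partial_tu+H(t,Du)=0,\qquad u(0,\cdot)=f .
\end{equation}
When $H(t,\cdot)$ is convex for all $t$, the Hopf-Lax formula reads
\[
-S^Hf(x)=\sup\{-L(x-y)-f(y)\mid y\in\R^d\},
\]
where $L$ is the Legendre-Fenchel transform of $\int_0^TH(t,\cdot)\,dt$. Thus $-S^H$ is a Moreau conjugacy, and in particular a functional Galois connection.

Recovering the initial condition from a final value $g$ is the problem
\[
(\sP):\qquad\text{Find } f\in C(\T^d)\text{ such that } S^Hf=g .
\]
It is one of the motivations of Akian, Gaubert and Kolokoltsov~\cite{AGK}, who characterised the uniqueness of a preimage by a functional Galois connection in terms of minimal coverings by subdifferentials. Their criterion explains why smooth final values determine the past: the subdifferentials are then singletons, so that no part of the covering can be removed \cite[Theorem~4.7 and Corollary~6.4]{AGK}. For convex Hamiltonians, reversibility was studied by Barron, Cannarsa, Jensen and Sinestrari~\cite{BCJS} and by Goebel and Rockafellar~\cite{GR}. The whole set of preimages was later described by Colombo and Perrollaz~\cite{CP}, Esteve and Zuazua~\cite{EZ,EZ2}, and Colombo, Perrollaz and Sylla~\cite{CPS}.

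Without convexity there is no Galois connection, but one may still expect that a smooth final value has a single preimage when $H$ is smooth. The simplest test is a constant $g$. If $H(t,0)=0$, it is a classical solution for all times, and its characteristics never meet. Can another viscosity solution reach it in finite time?

We show that this does happen, already in the plane. For every $d\geq 2$, we construct a $C^\infty$ Hamiltonian $H(t,p)$ such that $S^Hf$ is constant for all $f$ in a nonempty open subset of $C(\T^d)$ (Theorem~\ref{main}). This subset can be chosen to contain any given function with a unique minimiser. Moreover, $H(t,\cdot)$ is convex or concave for each $t$, so that $S^H$ is, up to signs, an infinite product of Moreau conjugacies. No finite product of this kind sends a nonconstant function to a constant (Proposition~\ref{finite}).

The dimension is optimal: in Section~\ref{sec-one} we prove backward uniqueness from $C^2$ solutions on the circle, for Lipschitz viscosity solutions and arbitrary $C^2$ Hamiltonians $H(t,x,p)$. In Section~\ref{sec-ex} we derive two more planar examples. One has compact support and a smooth Hamiltonian $H(t,x,p)$, and the other has a smooth autonomous Hamiltonian $H(u,p)$. We do not know whether there is an example with a $C^\infty$ Hamiltonian depending only on $p$.

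The main step is Proposition~\ref{gadget}, in which a smooth flow replaces a small semiconvex function of one variable by the \emph{exact} infimum of $M$ of its translates. The translates are carried by the characteristics of a second variable, and an inf-convolution collects them. The slopes in this second variable decrease only by a factor $4$, whatever $M$ is. Letting the variables exchange roles, we make the periods of the solution tend to zero faster than any power of its slopes. This is what allows $H$ to be $C^\infty$ at the final time.

The general plan of sending a solution to finer and finer scales is classical in counter-examples to uniqueness, see Pli\'s~\cite{Pl} and Depauw~\cite{De}. We use the cancellation between quadratic inf- and sup-convolutions, as in the work of Lasry and Lions~\cite{LL} and in the pathwise theory of Lions and Souganidis~\cite{LS}. The counting of sign changes in Section~\ref{sec-one} goes back to Sturm, see also Matano~\cite{Ma}.

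\section{Hamilton-Jacobi Flows and Moreau Conjugacies}\label{sec-pre}
We write $\BUC$ for bounded and uniformly continuous, $G^\star$ for the Legendre-Fenchel transform of $G$, and $\dz{x}=\dist(x,\Z)$ for $x\in\R$. For a convex function $G:\R^d\to\R$ and $f\in\BUC(\R^d)$, we set
\[
S_Gf(x)=\inf_y\,\big(f(y)+G^\star(x-y)\big),\qquad
S_{-G}f(x)=\sup_y\,\big(f(y)-G^\star(y-x)\big).
\]
If $G$ depends only on some of the coordinates, these operators act on the corresponding variables, the other ones being parameters. We shall use the following classical facts, see~\cite{CL,BE,Ba}.
\begin{itemize}
\item[(F1)] If $H$ is continuous and $f\in\BUC(\R^d)$, then \eqref{hj} has a unique viscosity solution which is $\BUC$ on bounded time intervals. The map $f\mapsto u(t,\cdot)$ preserves the order, and commutes with translations and with the addition of constants. Hence it preserves periods and moduli of continuity.
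\item[(F2)] Let $H=H(p)$ be continuous and $\Omega\subset\R^d$ be open. Let $u$ and $w$ be a subsolution and a supersolution in $(t_1,t_2)\times\Omega$, both $\BUC$ on the closure. If $u\leq w$ for $t=t_1$ and for $x\in\partial\Omega$, then $u\leq w$ everywhere.
\item[(F3)] If $H(t,\cdot)$ is convex for all $t\in[t_1,t_2]$, or concave for all $t\in[t_1,t_2]$, then $u(t_2,\cdot)=S_Gu(t_1,\cdot)$ with $G=\int_{t_1}^{t_2}H(t,\cdot)\,dt$.
\end{itemize}
For a Hamiltonian independent of $t$, (F3) is the Hopf-Lax formula. The general case follows by approximation with step functions of $t$, since $S_{G_1}S_{G_2}=S_{G_1+G_2}$ when $G_1,G_2$ are both convex or both concave.

The next statement is a simple instance of the uniqueness principle of~\cite{AGK}.

\begin{proposition}\label{finite}
Let $H$ be $C^1$. Assume that $[0,T]$ is a finite union of intervals on each of which $H(t,\cdot)$ is always convex or always concave. If $f\in C(\T^d)$ and $S^Hf$ is constant, then $f$ is constant.
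\end{proposition}
\begin{proof}
By (F3) and symmetry, it suffices to consider $S_G$ with $G$ convex and $C^1$. Then $G^\star$ attains its minimum only at $v=DG(0)$. If $S_Gf$ is constant, it equals $\min f+\min G^\star$. The infimum defining $S_Gf(x)$ is attained, necessarily at $y=x-v$, and $f(x-v)=\min f$ for all $x$.
\end{proof}

For $G\in C^\infty(\R^d)$ and $k\geq2$, we set
\[
\|G\|_k=|G(0)|+|DG(0)|+\sum_{2\leq j\leq k}\sup|D^jG| .
\]

\begin{definition}
Let $\sH$ be the set of the $C^\infty$ functions $G$, convex or concave, such that $\|G\|_k<\infty$ for all $k$. A \emph{word} is a finite sequence $\bG=(G_1,\dots,G_L)$ in $\sH$. We set
\[
S_\bG=S_{G_L}\cdots S_{G_1},\qquad |\bG|=L,\qquad\|\bG\|_k=\max_i\|G_i\|_k .
\]
A word depending on some parameters has \emph{size polynomial in} $X\geq2$ if $|\bG|+\|\bG\|_k\leq X^{C_k}$ for all $k$, with $C_k$ independent of the parameters.
\end{definition}

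In the plane, we denote the variables by $(x,y)$ and the momenta by $(p,q)$. For $\alpha,\beta_1,\beta_2>0$, consider the rescaling $(Au)(x,y)=\alpha u(x/\beta_1,y/\beta_2)$. Then $AS_G=S_{G^A}A$, where $G^A(p,q)=\alpha G(\beta_1p/\alpha,\beta_2q/\alpha)$, and
\begin{equation}\label{scale}
\|G^A\|_k\leq\alpha\max(1,\beta_1/\alpha,\beta_2/\alpha)^k\,\|G\|_k .
\end{equation}
When $\beta_1=\beta_2=1$, we speak of \emph{rescaling by $\alpha$}.

\section{Non-uniqueness of Solutions of $S^Hf=g$}\label{sec-main}
\subsection{Statement of the Non-uniqueness Result}
For $\rho,\varepsilon>0$, let $\sO_{\rho,\varepsilon}$ be the set of the functions $f\in C(\T^d)$ such that $\{f\leq\min f+\varepsilon\}$ is contained in an open ball of radius $\rho$. This set is open for the sup norm. For each $\rho$, the union $\bigcup_{\varepsilon>0}\sO_{\rho,\varepsilon}$ contains all the functions with a unique minimiser, so it is dense.

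\begin{theorem}\label{main}
Let $d\geq2$. There exists $\rho>0$ such that, for all $\varepsilon,T>0$, there is a Hamiltonian $H\in C^\infty(\R\times\R^d)$ with the following properties.
\begin{enumerate}
\item For each $t$, $H(t,\cdot)$ is convex or concave, and $H(t,0)=0$.
\item $H(t,\cdot)=0$ for $t\notin(0,T)$, and $\sup_t\|\partial_t^jH(t,\cdot)\|_k<\infty$ for all $j,k$.
\item For all $f\in\sO_{\rho,\varepsilon}$, the solution $u$ of \eqref{hj} is constant for $t\geq T$, whereas $u(t,\cdot)$ is nonconstant for $0\leq t<T$.
\end{enumerate}
\end{theorem}

Thus Problem $(\sP)$ with $g=0$ is solved by $f=0$, and also by every element of $\sO_{\rho,\varepsilon}$ after the subtraction of a suitable constant. For small $\varepsilon$, this includes the function $\sum_i\cos(2\pi x_i)$.

\begin{remark}
A Hamiltonian which satisfies (1) and is real analytic near $[0,T]\times\R^d$ cannot satisfy (3). Indeed, either it is affine in $p$, or $t\mapsto\Delta_pH(t,p_0)$ has finitely many zeros in $[0,T]$ for some $p_0$. In both cases Proposition~\ref{finite} applies.
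\end{remark}

\subsection{Peaks and Wells}
The following notion allows us to compute a convolution exactly from partial information.

\begin{definition}
Let $Z=a+\ell\Z$ and $r>0$. A function $f\in\BUC(\R)$ has \emph{peaks} of slope $r$ and height $c$ on $Z$ if $f\leq c-r\dist(\cdot,Z)$, with equality on $Z$. It has \emph{wells} of slope $r$ and height $c$ on $Z$ if $f\geq c+r\dist(\cdot,Z)$, with equality on $Z$. We denote by $\sK(r,\ell)$ the set of the $\ell$-periodic functions having peaks of slope $r$ on some translate of $\ell\Z$.
\end{definition}

Note that $\sK(r,\ell)\subset\sK(r',\ell)$ if $r'\leq r$.

\begin{lemma}\label{reset}
Let $G:\R\to\R$ be even, convex and $C^1$, with $G'(r)=\ell/2$. If $f$ has peaks of slope $r$ and height $c$ on $Z=a+\ell\Z$, then $S_{-G}f=c-G^\star(\dist(\cdot,Z))$. If $f$ has wells instead, then $S_Gf=c+G^\star(\dist(\cdot,Z))$.
\end{lemma}
\begin{proof}
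The function $G^\star$ is even, nondecreasing on $[0,\infty)$, and $r$-Lipschitz on $[0,\ell/2]$. Since $\dist(x,Z)\leq\ell/2$ and $\dist(x,Z)\leq|x-y|+\dist(y,Z)$, we get
\[
G^\star(\dist(x,Z))\leq G^\star(y-x)+r\dist(y,Z)\qquad\forall x,y\in\R .
\]
This gives the upper bound on $S_{-G}f(x)$. It is attained when $y$ is a point of $Z$ nearest to $x$. The case of wells is symmetric.
\end{proof}

For $\ell=1$ and $G(p)=p^2/(4r)$, the lemma turns peaks into $c-r\dz{x-a}^2$ and wells into $c+r\dz{x-a}^2$. We call these operations \emph{resets}. Since $\frac14-\dz{x}^2\geq\frac12\dz{x-\frac12}$,
\begin{equation}\label{half}
r\dz{\cdot}^2\text{ has peaks, and }-r\dz{\cdot}^2\text{ has wells, of slope $r/2$ on }\tfrac12+\Z .
\end{equation}
Another choice of $G$ produces wells which are shallow but still steep.

\begin{lemma}\label{flat}
For each integer $N\geq2$, there is a word of size polynomial in $N$ which sends every function with peaks of slope $1$ on $N/2+N\Z$ to a constant plus an $N$-periodic function $\phi$ such that $\phi(0)=0$ and $\frac12\dz{\cdot}\leq\phi\leq1$.
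\end{lemma}
\begin{proof}
Fix a smooth even convex function $\gamma$ with $\gamma(0)=0$ and $\gamma'=1$ on $[1,\infty)$. Let
\[
G(p)=\Big(\frac N2-1\Big)\frac{\gamma(Np)}N+\frac{p^2}2 .
\]
Then $G'(1)=N/2$ and $G'(1/2)=(N-1)/2$. By Lemma~\ref{reset}, the word $(-G)$ yields, up to a constant,
\[
\phi(x)=G^\star(N/2)-G^\star\big(N/2-\dist(x,N\Z)\big).
\]
Since $(G^\star)'\geq1/2$ on $[(N-1)/2,N/2]$, we have $\phi(x)\geq\frac12\min(\dist(x,N\Z),\frac12)\geq\frac12\dz{x}$. Since $\gamma(N)\geq N-1$, we have $\phi\leq G^\star(N/2)=N/2-G(1)\leq1$.
\end{proof}

\subsection{Taking the Infimum of Translates}
We say that $u\in\BUC(\R^2)$ has \emph{ridges} of slope $r$ and \emph{crest} $\phi$ if
\[
u(x,y)\leq\phi(x)-r\dz{y},\quad\text{with equality when }y\in\Z .
\]
A function $\phi$ on $\R$ is \emph{$K$-semiconvex} if $\phi(x)+Kx^2/2$ is convex. For $\phi\in\BUC(\R)$, let
\[
\phi^\circ=S_{-p^2/2}S_{p^2/2}\,\phi=(\phi+x^2/2)^{\star\star}-x^2/2 .
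\]
This is the greatest $1$-semiconvex minorant of $\phi$.

\begin{proposition}\label{gadget}
Let $M,N\geq2$ be integers, $h_1,\dots,h_M\in[0,N]$, and $\eta=(160M)^{-2}$. There is a word $\bG$ of size polynomial in $MN$ with the following property. If $u$ has ridges of slope $1$ and crest $\phi$, with $0\leq\phi\leq\eta$, then $S_\bG u$ has ridges of slope $1/4$ and crest
\[
x\mapsto\min_{1\leq j\leq M}\phi^\circ(x-h_j).
\]
\end{proposition}
\begin{proof}
Set $\sigma=1/(8M)$, so that $\eta=\sigma^2/400$, and let $Z=\sigma(\frac12+\Z)$. This set is symmetric and $1$-periodic, and it has $M$ points $z_1,\dots,z_M$ in $(3/8,1/2)$. Choose an even $1$-periodic map $h:Z\to\{h_1,\dots,h_M\}$ with $h(z_j)=h_j$.

\smallskip
\emph{Step 1: separating the variables.}
A reset in $y$, followed by $S_{p^2/2}$ and $S_{-p^2/2}$, sends $u$ to
\[
\phi^\circ(x)+\psi(y),\qquad\psi(y)=-\dz{y}^2 .
\]
The function $\psi$ is $1$-Lipschitz and $2$-semiconvex. We have $0\leq\phi^\circ\leq\eta$. If $p$ is the derivative of $\phi^\circ$ at some point $x$, then $\phi^\circ(x+p)\geq\phi^\circ(x)+p^2/2$, so $p^2\leq2\eta$. In particular, $\phi^\circ$ is $1$-Lipschitz.

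\smallskip
\emph{Step 2: moving the lines $y=z$ at different speeds.}
Fix $\chi,\varpi\in C_c^\infty(\R)$ such that $\chi=1$ on $[-\frac12,\frac12]$, $\chi=0$ outside $[-1,1]$, and $\varpi(p)=p$ on $[-1,1]$. Let
\[
W(p,q)=\varpi(p)\sum_{z\in Z,\ |z|<1/2}h(z)\,\chi\Big(\frac{q+2z}\sigma\Big).
\]
Then $W(0,q)=0$ and, for $z\in Z$ with $|z|<1/2$,
\begin{equation}\label{plateau}
W(p,q)=h(z)\,p\qquad\text{if }|p|\leq1\text{ and }|q+2z|\leq\sigma/2 .
\end{equation}
Let $J$ be the least positive integer with $2J\eta\geq\sup|D^2W|$. The functions
\[
G_\pm=\frac1{2J}W\pm\frac\eta2(p^2+q^2)
\]
are respectively convex and concave. We apply the word $(G_+,G_-,\dots,G_+,G_-)$ of length $2J$, whose size is polynomial in $MN$. The result is $v(1,\cdot)$, where
\begin{equation}\label{shear}
\partial_tv+W(Dv)+\tfrac12\zeta'(t)|Dv|^2=0,\qquad v(0,x,y)=\phi^\circ(x)+\psi(y).
\end{equation}
Here $\zeta(t)=2\eta\dz{Jt}\in[0,\eta]$, and the equation is solved successively on the $2J$ intervals on which $\zeta$ is affine. We claim that
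\begin{equation}\label{claim}
\big|v(1,x,y)-\psi(y)-\phi^\circ(x-h(z))\big|\leq\tfrac18(y-z)^2\qquad\forall x,y\in\R,\ z\in Z .
\end{equation}

Write $E_s=S_{sp^2/2}$. If $g$ is $K$-semiconvex and $0<s<1/K$, the minimiser in the definition of $E_sg(y)$ is unique. Hence $(s,y)\mapsto E_sg(y)$ is a $C^1$ solution of $\partial_sE+\frac12(\partial_yE)^2=0$. It follows that $E_{\zeta(t)}\psi(y)$ is a classical solution of the equation in \eqref{shear} inside each of the $2J$ intervals. By comparison,
\begin{equation}\label{rough}
E_{\zeta(t)}\psi(y)\leq v(t,x,y)\leq E_{\zeta(t)}\psi(y)+\eta .
\end{equation}
Since $\zeta(1)=0$, the left hand side of \eqref{claim} is at most $\eta$. This proves \eqref{claim} when $|y-z|\geq\sigma/5$, because $\frac18(\sigma/5)^2=2\eta$.

It remains to consider $y\in I=[z-\sigma/5,z+\sigma/5]$. By periodicity we may assume that $|z|<1/2$. Then $|z|\leq(1-\sigma)/2$ and $\psi(y)=-y^2$ on $I$. Define
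\begin{gather*}
g_\pm(y)=-y^2\pm\tfrac18(y-z)^2,\\
w_\pm(t,x,y)=E_{\zeta(t)}\phi^\circ(x-th(z))+E_{\zeta(t)}g_\pm(y).
\end{gather*}
On $I$, we have $|g_\pm'+2z|\leq9\sigma/20$, and so $|g_\pm'|\leq1$. With $a=g_\pm''\in[-9/4,0]$,
\[
E_sg_\pm=g_\pm-\frac{s\,(g_\pm')^2}{2(1+as)},\qquad (E_sg_\pm)'=\frac{g_\pm'}{1+as}.
\]
For $0\leq s\leq\eta$, this gives on $I$
\[
g_\pm-\eta\leq E_sg_\pm\leq g_\pm,\qquad|(E_sg_\pm)'+2z|\leq\frac{9\sigma}{20}+5\eta\leq\frac\sigma2 .
\]
Moreover, $E_s\phi^\circ$ is $1$-Lipschitz with values in $[0,\eta]$. By \eqref{plateau}, $w_+$ and $w_-$ are classical solutions of the equation in \eqref{shear} on the strip $\R\times I$, inside each time interval.

At time $0$, we have $w_-\leq v\leq w_+$ on this strip. At the endpoints of $I$, we have $g_\pm=\psi\pm2\eta$. Using $\psi-\eta\leq E_s\psi\leq\psi$ and \eqref{rough}, we get at these endpoints, for all $t$ and $x$,
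\[
w_-\leq\psi-\eta\leq v\leq\psi+\eta\leq w_+ .
\]
Applying (F2) on each time interval, we obtain $w_-\leq v\leq w_+$ on the strip at time $1$. This is \eqref{claim}.

\smallskip
\emph{Step 3: collecting the translates.}
Let
\[
\kappa(y)=y^2+\frac{\sigma^2}{2\pi^2}\cos^2\frac{\pi y}\sigma .
\]
This function is even, $1\leq\kappa''\leq3$, and
\begin{equation}\label{kappa}
\kappa(y)\geq y^2+\tfrac18\dist(y,Z)^2,\quad\text{with equality on }Z .
\end{equation}
Since $\kappa(y)=\sigma^2\kappa_1(y/\sigma)$ for a fixed function $\kappa_1$, the word $(\kappa^\star(q))$ has size polynomial in $M$. It sends $v(1,\cdot)$ to
\[
U(x,y)=\inf_{y'}\big(v(1,x,y')+\kappa(y-y')\big),
\]
which is $1$-periodic in $y$. Let $\Phi(x)=\min_j\phi^\circ(x-h_j)$. Apply \eqref{claim} with a point $z\in Z$ nearest to $y'$. Together with \eqref{kappa} and $\psi(y')+y'^2\geq0$, this gives $U(x,0)\geq\Phi(x)$.

Taking $y'=z_j$ instead, we get
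\[
U(x,y)\leq\phi^\circ(x-h_j)+\kappa(y-z_j)-z_j^2 .
\]
The convex function $y\mapsto\kappa(y-z_j)-z_j^2$ vanishes at $0$. As $\frac12-z_j\in Z$, its value at $\frac12$ is $\frac14-z_j\leq-\frac18$. It is therefore at most $-y/4$ on $[0,\frac12]$. Using $y'=-z_j$ for $y\in[-\frac12,0]$, and minimising over $j$, we conclude that $U(x,y)\leq\Phi(x)-\frac14\dz{y}$, with equality for $y\in\Z$.
\end{proof}

We now iterate this operation. After $m$ rounds the number of translates is $M^m$, while the admissible height of the crest is still of order $M^{-2}$.

\begin{proposition}\label{refine}
Fix an integer $m\geq1$ and let $\theta=4^{-m-1}$. Let $M,N\geq2$ be integers and $\delta>0$, with
\[
N\leq M^m,\qquad\delta\leq4^{-m}(160M)^{-2}.
\]
There is a word of size polynomial in $1/\delta$, the exponents depending on $m$, which sends every function $f(x)+g(y)$ with $f\in\sK(\delta,N)$ and $g\in\sK(1,1)$ to a function $\tilde f(x)+\tilde g(y)$ with $\tilde f\in\sK(\theta\delta,1)$ and $\tilde g\in\sK(\theta,1)$.
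\end{proposition}
\begin{proof}
Words commute with translations and with the addition of constants. We may thus assume that the peaks of $f$ and $g$ lie on $N/2+N\Z$ and $\Z$, and ignore additive constants. We first apply, in the variable $x$, the word of Lemma~\ref{flat} rescaled by $\delta$. Let
\[
\phi_*(x)=\tfrac\delta2\dz{x}(1-\dz{x}).
\]
This function is $1$-periodic and $\delta$-semiconvex, and $\frac\delta4\dz{\cdot}\leq\phi_*\leq\frac\delta2\dz{\cdot}$. The following holds for $i=0$:
\begin{quote}
the current function has ridges of slope $4^{-i}$, and its crest $\phi_i$ is $N$-periodic, satisfies $\phi_*\leq\phi_i\leq\delta$, and vanishes at $0,1,\dots,M^i-1$.
\end{quote}
Assume it for some $i<m$. Since $0\leq4^i\phi_i\leq(160M)^{-2}$, we can apply the word of Proposition~\ref{gadget}, rescaled by $4^{-i}$, where $h_j$ is the remainder of $(j-1)M^i$ modulo $N$. The new ridges have slope $4^{-i-1}$ and crest
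\[
\phi_{i+1}(x)=\min_j\,4^{-i}(4^i\phi_i)^\circ(x-h_j).
\]
As $4^i\phi_*$ is $1$-semiconvex, we have $\phi_*\leq4^{-i}(4^i\phi_i)^\circ\leq\phi_i$. Since the $h_j$ are integers, the assertion follows for $i+1$.

As $M^m\geq N$, the crest $\phi_m$ vanishes on $\Z$, where it has wells of slope $\delta/4$. A reset in $y$ and a reset in $x$ give $\frac\delta4\dz{x}^2-4^{-m}\dz{y}^2$. By \eqref{half}, a further reset in $y$ gives
\[
\tfrac\delta4\dz{x}^2+\tfrac12\,4^{-m}\dz{y-\tfrac12}^2 .
\]
By \eqref{half} again, these two terms belong to $\sK(\delta/8,1)\subset\sK(\theta\delta,1)$ and to $\sK(\theta,1)$. The bound on the size follows from \eqref{scale} and $MN\leq\delta^{-m-1}$.
\end{proof}

\subsection{Preparation of the Initial Condition, and Proof of Theorem~\ref{main}}
To start the iteration, we need exact peaks. The next lemma creates them from an open set of initial conditions.

\begin{lemma}\label{start}
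There exists $\rho>0$, depending only on $d$, with the following property. For all $\varepsilon>0$, there are $r_0\in(0,1]$ and a word $\bG_0$ which sends each $f\in\sO_{\rho,\varepsilon}$ to a function $\sum_{i=1}^df_i(x_i)$ with $f_i\in\sK(r_0,1)$.
\end{lemma}
\begin{proof}
Let $B_R$ be the open ball of centre $0$ and radius $R$. For a coercive function $k$ on $\R^d$, set $\bar k(x)=\min_{z\in\Z^d}k(x+z)$. We first construct a kernel $k$ such that $\bar k$ has a single maximum on $\T^d$, at which exactly $d+1$ translates of $k$ meet.

Let $\lambda_0(x)=x_1+\dots+x_d$ and $\lambda_i(x)=-x_i$ for $1\leq i\leq d$. These forms have sum zero, and any $d$ of them are independent. So there are $c>0$ and unit vectors $\omega_0,\dots,\omega_d$ such that
\begin{equation}\label{forms}
\min_i\lambda_i(x)\leq-2c|x|\quad\forall x\in\R^d,\qquad\lambda_j(\omega_i)\geq2c\quad\forall j\neq i .
\end{equation}
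Let $k_0=\max(\lambda_0,\lambda_1-1,\dots,\lambda_d-1)$. Then $k_0\geq0$ on $\Z^d$ and $k_0<0$ on $(-1,0]^d\setminus\{0\}$, so $\bar k_0<0$ outside $\Z^d$. Let $z_0=0$ and $z_i=-e_i$, where $(e_i)$ is the canonical basis. There is $R_0>0$ such that $k_0(z_i+x)=\lambda_i(x)$ for $x\in B_{2R_0}$ and $0\leq i\leq d$. The uniformly convex polynomial
\[
Q(x)=\lambda_0(x)(\lambda_0(x)+1)+\sum_{i=1}^dx_i(x_i+1)
\]
vanishes at $z_0,\dots,z_d$ and is positive at the other points of $\Z^d$. Let $k=k_0*\varrho_\tau+\tau Q$, where $\varrho_\tau$ is an even mollifier supported in $B_\tau$. Mollification does not decrease $k_0$, changes it by $O(\tau)$, and leaves it unchanged on $z_i+B_{R_0}$ if $\tau\leq R_0$. Hence we can fix $\tau$ so small that:
\begin{itemize}
\item[(a)] $k(z_i+\cdot)-\lambda_i$ vanishes at $0$ and is $c$-Lipschitz on $B_{R_0}$, for all $i$;
\item[(b)] $k>0$ on $\Z^d\setminus\{z_0,\dots,z_d\}$;
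\item[(c)] $\bar k<0$ outside $B_{R_0}+\Z^d$.
\end{itemize}
With \eqref{forms}, these properties show that $\bar k=0$ on $\Z^d$ and $\bar k<0$ elsewhere. By (b), there is $0<R\leq R_0/2$ such that $\bar k=\min_ik(z_i+\cdot)$ on $B_{2R}$. Choose $\beta>0$ with $\bar k\leq-3\beta$ outside $B_R+\Z^d$. Choose $\rho\in(0,R]$ such that $|\bar k(x)-\bar k(x')|\leq\beta$ when $|x-x'|\leq\rho$.

Now let $\alpha=\varepsilon/\max|\bar k|$ and $G=(\alpha k)^\star$. We have $G\in\sH$, because $k$ is uniformly convex and its derivatives of order at least two are bounded. Let $f\in\sO_{\rho,\varepsilon}$. We may assume that $\min f=0$ and $\{f\leq\varepsilon\}\subset B_\rho+\Z^d$. Then $v=S_Gf$ is given by $v(x)=\min_y(f(y)+\alpha\bar k(x-y))$. Every minimiser satisfies $f(y)\leq\varepsilon$, so the minimum may be restricted to $|y|\leq\rho$. It follows that $|v-\alpha\bar k|\leq\alpha\beta$. Hence $v$ attains its maximum at some $a\in B_R$, and $v\leq v(a)-\alpha\beta$ outside $B_R+\Z^d$. On $B_R$,
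\[
v=\alpha\min_iF_i,\qquad F_i(x)=\min_{|y|\leq\rho}\big(f(y)/\alpha+k(z_i+x-y)\big),
\]
and $F_i-\lambda_i$ is $c$-Lipschitz by (a).

If we had $\alpha F_i(a)>v(a)$ for some $i$, then \eqref{forms} would give $v(a+t\omega_i)>v(a)$ for small $t>0$. So $\alpha F_i(a)=v(a)$ for all $i$, and \eqref{forms} yields $v(x)\leq v(a)-\alpha c|x-a|$ on $B_R$. Therefore, with $r=\min(1,\alpha c/\sqrt d,2\alpha\beta/d)$,
\[
v(x)\leq v(a)-r\sum_i\dz{x_i-a_i},\quad\text{with equality on }a+\Z^d .
\]
We deduce that $S_{-|p|^2/(4r)}v=v(a)-r\sum_i\dz{x_i-a_i}^2$. Indeed, the inequality $\leq$ follows from Lemma~\ref{reset} in each variable, and $\geq$ follows by restricting the supremum to $a+\Z^d$. By \eqref{half}, one more reset in each variable gives the result, with $r_0=r/4$. None of the Hamiltonians used depends on $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\rho$, $r_0$ and $\bG_0$ from Lemma~\ref{start}. Let $m=3d$, $\theta=4^{-m-1}$ and $\Lambda=4^m\cdot160^2$. Set
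\[
r_n=\theta^nr_0,\qquad\ell_n=\Lambda^{-3n(n+1)/2}\qquad(n\geq0),
\]
and $\ell_n=1$ for $n<0$. We read the indices of the variables $x_i$ modulo $d$. We shall define words $\bG_n$ such that, for all $f\in\sO_{\rho,\varepsilon}$ and $n\geq0$,
\begin{equation}\label{state}
S_{\bG_n}\cdots S_{\bG_0}f=\sum_{i=n-d+1}^nf_{n,i}(x_i),\qquad f_{n,i}\in\sK(r_n,\ell_i).
\end{equation}
For $n=0$, this is Lemma~\ref{start}.

Let $n\geq1$. The word $\bG_n$ acts only on $x=x_{n-d}=x_n$ and $y=x_{n-1}$, which are distinct variables since $d\geq2$. The parameters
\[
M=\Lambda^n,\qquad N=\frac{\ell_{n-d}}{\ell_n}\leq\Lambda^{3dn}=M^m,\qquad\delta=\frac{\ell_n}{\ell_{n-1}}=\Lambda^{-3n}\leq\frac1{\Lambda M^2}
\]
satisfy the assumptions of Proposition~\ref{refine}. Let $\bG_n$ be the word of this proposition, transformed by the rescaling with $\alpha=r_{n-1}\ell_{n-1}$, $\beta_1=\ell_n$ and $\beta_2=\ell_{n-1}$. It replaces two summands in $\sK(r_{n-1},\ell_{n-d})$ and $\sK(r_{n-1},\ell_{n-1})$ by summands in $\sK(r_n,\ell_n)$ and $\sK(r_n,\ell_{n-1})$, and it leaves the other ones unchanged. This proves \eqref{state}. Both $1/\delta$ and $1/r_{n-1}$ grow exponentially with $n$. By \eqref{scale}, there are constants $C,C_k$ such that
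\begin{equation}\label{cost}
|\bG_n|\leq C^n,\qquad\|\bG_n\|_k\leq C_k^n\,\ell_{n-1}\qquad(n\geq1).
\end{equation}

Let $T_n=(1-2^{-n})T$, and fix $\omega\in C_c^\infty((0,1))$ with $\omega\geq0$ and $\int\omega=1$. Divide $[T_n,T_{n+1}]$ into $|\bG_n|$ intervals of equal length $\tau_n$. If $[s,s+\tau_n]$ is the $i$-th interval and $G$ is the $i$-th element of $\bG_n$, set
\[
H(t,p)=\frac1{\tau_n}\,\omega\Big(\frac{t-s}{\tau_n}\Big)\big(G(p)-G(0)\big)\qquad\text{for }t\in[s,s+\tau_n].
\]
Set $H(t,\cdot)=0$ for $t\notin(0,T)$. Then (1) holds. By \eqref{cost}, for $n\geq1$ and $t\in[T_n,T_{n+1}]$,
\[
\|\partial_t^jH(t,\cdot)\|_k\leq C_{j,k}^n\,\Lambda^{-3n(n-1)/2},
\]
which tends to $0$ as $n\to\infty$. Hence $H$ is $C^\infty$ across $t=T$, and (2) holds.

By (F3), $u(T_{n+1},\cdot)$ is the function \eqref{state}, up to an additive constant. Its periods in all the variables tend to $0$, and it admits the modulus of continuity of $f$. So its oscillation tends to $0$, and $u(T,\cdot)$ is constant. Finally, constants are stationary solutions, and none of the functions \eqref{state} is constant. This proves (3).
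\end{proof}

\section{Uniqueness in Dimension One}\label{sec-one}
\subsection{Statement of the Uniqueness Result}
The second variable in Proposition~\ref{gadget} cannot be dispensed with, even if $H$ is allowed to be nonconvex and to depend on $x$.

\begin{theorem}\label{one}
Let $H\in C^2([0,T]\times\T^1\times\R)$. Let $u\in C([0,T]\times\T^1)$ be a viscosity solution, and $v\in C^2([0,T]\times\T^1)$ a classical solution, of
\[
\partial_tu+H(t,x,\partial_xu)=0 .
\]
Assume that $\partial_p^2H$ is bounded or that $u$ is Lipschitz. If $u(T,\cdot)=v(T,\cdot)$, then $u=v$.
\end{theorem}

\begin{remark}
Let $f(x)=f_0(\xi\cdot x)$ be a nonconstant plane wave, with $\xi\in\Z^d$ and $f_0\in C(\T^1)$. Then \eqref{hj} reduces to a one-dimensional equation. By Theorem~\ref{one}, no smooth $H(t,p)$ with bounded Hessian in $p$ makes $f$ constant. So Theorem~\ref{main} cannot be extended from a dense open set of initial conditions to all of them.
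\end{remark}

\subsection{Proof of the Uniqueness Result}
We first bound the number of sign changes which can enter an interval.

\begin{lemma}\label{signs}
Let $C,\tau,\delta>0$. Let $w\in\BUC([0,\tau]\times\R)$ be a supersolution of $\partial_tw+C(\partial_xw)^2=0$ and a subsolution of $\partial_tw-C(\partial_xw)^2=0$, with $w(0,\cdot)>0$ on $[-2\delta,2\delta]$. Let $\gamma>0$ be such that $|w(0,y)-w(0,y')|\leq\delta^2/(4C\tau)$ when $|y-y'|\leq\gamma$. If $x_1<x_1'<\dots<x_k<x_k'$ are points of $[-\delta,\delta]$ with $w(\tau,x_i)<0<w(\tau,x_i')$, then
\[
(k-1)\gamma\leq2\delta+4\sqrt{C\tau\sup|w|} .
\]
\end{lemma}
\begin{proof}
Let $\Omega$ be the connected component of $\{w<0\}$ in $[0,\tau]\times\R$ which contains $(\tau,x_i)$. Let $w_\Omega$ be equal to $w$ on $\Omega$ and to $0$ elsewhere. This function is $\BUC$. It is a supersolution of $\partial_tw+C(\partial_xw)^2=0$: a point outside $\Omega$ is a maximum of $w_\Omega$, so a test function touching from below there has zero derivatives. By (F2) and (F3),
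\[
0>w(\tau,x_i)\geq\inf_y\Big(w_\Omega(0,y)+\frac{(x_i-y)^2}{4C\tau}\Big).
\]
Hence there is $y_i$ such that $(0,y_i)\in\Omega$ and
\begin{equation}\label{depth}
w(0,y_i)<-\frac{(x_i-y_i)^2}{4C\tau}.
\end{equation}
In particular, a path in $\{w<0\}$ joins $(\tau,x_i)$ to $(0,y_i)$. The same argument for $-w$ gives a path in $\{w>0\}$ from $(\tau,x_i')$ to some point $(0,y_i')$.

Two disjoint paths crossing a planar strip have their endpoints in the same order on both sides. So $y_1<y_1'<\dots<y_k<y_k'$. Since $w(0,y_i)<0$, we have $|y_i|>2\delta$, and \eqref{depth} gives $w(0,y_i)<-\delta^2/(4C\tau)$. As $w(0,y_i')>0$, we get $y_i'-y_i>\gamma$, whence $y_k-y_1\geq(k-1)\gamma$. On the other hand, \eqref{depth} implies that $|y_i|\leq\delta+2\sqrt{C\tau\sup|w|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{one}]
If $u$ is Lipschitz, we can cut off $H$ for large $|p|$. We thus assume that $|\partial_p^2H|\leq2C_0$. Suppose that $u-v$ does not vanish at some point $(t_0,x_0)$. Then $t_0<T$, and we may take $x_0=0$. Choose $\delta>0$ such that $(u-v)(t_0,\cdot)$ has no zero in $[-2\delta,2\delta]$.

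The characteristics of $v$ form a $C^1$ flow of diffeomorphisms, and this property persists under small $C^2$ perturbations of the final value. So, for each integer $N\geq1$, the method of characteristics gives $\varepsilon_N>0$ and a classical solution $v_N$ on $[0,T]$ such that
\[
v_N(T,x)=v(T,x)+\varepsilon_N\sin(2\pi Nx),\qquad\sum_{j=0}^2\sup|\partial_x^j(v_N-v)|\leq\frac1N .
\]
Let $b_N=\partial_pH(t,x,\partial_xv_N)$. Then $|\partial_xb_N|\leq C_1$, with $C_1$ independent of $N$, and
\[
|H(t,x,\partial_xv_N+p)-H(t,x,\partial_xv_N)-b_Np|\leq C_0p^2 .
\]
Let $X_N(t,\xi)$ be the flow of $b_N$, with $X_N(t_0,\xi)=\xi$. It is $C^1$, and $\partial_\xi X_N\geq e^{-C_1T}$. By the chain rule for sub- and superdifferentials,
\[
w_N(t,\xi)=(u-v_N)\big(t_0+t,X_N(t_0+t,\xi)\big)
\]
satisfies the two differential inequalities of Lemma~\ref{signs}, with $C=C_0e^{2C_1T}$ and $\tau=T-t_0$. So does $-w_N$. For large $N$, one of these two functions is positive on $\{0\}\times[-2\delta,2\delta]$.

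The functions $w_N$ are uniformly bounded, and the functions $w_N(0,\cdot)$ are equicontinuous. By Lemma~\ref{signs}, the number of sign changes of $w_N(\tau,\cdot)$ in $[-\delta,\delta]$ is bounded independently of $N$. But $w_N(\tau,\xi)=-\varepsilon_N\sin(2\pi NX_N(T,\xi))$, and $X_N(T,[-\delta,\delta])$ has length at least $2\delta e^{-C_1T}$. This is a contradiction.
\end{proof}

\section{Some Examples with Other Hamiltonians}\label{sec-ex}
We finally apply two changes of variables to the last part of a solution given by Theorem~\ref{main}, with $d=2$. This solution is Lipschitz from time $T_1$ on, since the word $\bG_0$ ends with resets. So we may cut off the Hamiltonian for large $|p|$, after which it tends to zero with all its derivatives as $t\to T$.

Shift the time and subtract the final constant, then cut off the Hamiltonian at early times. We obtain $s_0>0$, a function $K\in C_c^\infty(\R\times\R^2)$, and a Lipschitz viscosity solution $w$, periodic in $x$, of
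\[
\partial_sw+K(s,Dw)=0\qquad\text{for }s>-s_0,
\]
with the following properties. The function $w(s,\cdot)$ is nonconstant for $-s_0\leq s<0$. Both $w$ and $K$ vanish for $s\geq0$. Moreover,
\begin{equation}\label{small}
K(s,0)=0,\qquad|K|+(1+|p|)\,|D_pK|\leq\tfrac14,\qquad|\partial_sw|\leq\tfrac14 .
\end{equation}

\subsection{A Compactly Supported Solution}
\begin{corollary}
There are a $C^\infty$ Hamiltonian $H(t,x,p)$ with compact support in $[0,\infty)\times\R^2\times\R^2$, such that $H(t,x,0)=0$, and a Lipschitz viscosity solution $u$ of $\partial_tu+H(t,x,Du)=0$ with compact support in $[0,\infty)\times\R^2$, such that $u(0,\cdot)\not\equiv0$.
\end{corollary}
\begin{proof}
Choose $\tau\in C_c^\infty(\R^2)$ with $-s_0\leq\tau\leq0$, $|D\tau|\leq1$, and $\tau=-s_0$ on $[0,1]^2$. Then $u(t,x)=w(t+\tau(x),x)$ has compact support, and $u(0,\cdot)\not\equiv0$. By \eqref{small}, the function
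\[
F(a)=a+K\big(t+\tau(x),p-aD\tau(x)\big)
\]
satisfies $F'\geq3/4$. Denote its unique zero by $-H(t,x,p)$. Then $H$ is smooth, and it vanishes wherever $K(t+\tau(x),p)$ does. If $(a,p)$ is a supergradient (resp.\ subgradient) of $u$, then $(a,p-aD\tau)$ is one of $w$, so $F(a)\leq0$ (resp.\ $F(a)\geq0$). Since $F(a)$ has the sign of $a+H(t,x,p)$, $u$ is a viscosity solution.
\end{proof}

\subsection{An Autonomous Equation}
The unknown itself can play the role of the time.

\begin{corollary}
There are a Hamiltonian $H(u,p)$, with $H+1\in C_c^\infty(\R\times\R^2)$ and $H(u,0)=-1$, a time $t_0<0$, and a Lipschitz viscosity solution $u$ of
\[
\partial_tu+H(u,Du)=0\qquad\text{on }(t_0,\infty)\times\T^2,
\]
such that $u(t,\cdot)$ is nonconstant for $t<0$, whereas $u$ coincides with the classical solution $(t,x)\mapsto t$ for $t\geq0$.
\end{corollary}
\begin{proof}
By \eqref{small}, $s\mapsto s-w(s,x)$ is increasing, with slopes in $[3/4,5/4]$. For $t>t_0=-s_0/2$, the relation $u-w(u,x)=t$ therefore defines a Lipschitz function $u(t,x)>-s_0$, equal to $t$ for $t\geq0$. If $u(t,\cdot)$ is a constant $s$, then $w(s,\cdot)$ is constant, so $s\geq0$ and $t=s\geq0$.

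On $(0,\infty)$, the function $F(a)=a-1+aK(u,p/a)$ satisfies $F'\geq3/4$ and $F(0^+)=-1$. Denote its unique zero by $-H(u,p)$. Then $H$ is smooth, and it equals $-1$ wherever $K$ vanishes. Let $(a,p)$ be a supergradient of $u$ at $(t,x)$. Then $a\geq4/5$, and $(1-1/a,\,p/a)$ is a supergradient of $w$ at $(u(t,x),x)$. Hence $F(a)\leq0$, that is, $a+H(u(t,x),p)\leq0$. Subgradients are treated in the same way.
\end{proof}

\end{document}
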